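# A Width-Independent Greedy Method for the Max-Cut Relaxation and Positive SDPs

Claude

*Autonomous unpublished manuscript*

**Introduction.** Steinhardt and Huggins [25] describe first-order methods as two players who take turns making greedy moves, a scheme they call boosted mirror descent. One of their examples is the low-rank SDP solver of Arora, Hazan, and Kale [2]. They remark that their norm-based analysis seems to be loose for this solver, and they use the sparsity of the iterates to argue that their general rate is optimal. This raises the question of how fast a greedy SDP solver can be once all of its matrix-vector products are counted.

We answer this question, up to logarithmic factors, for a family of SDPs with positive semidefinite data. A single randomized greedy method gives the following running times in exact real arithmetic, where $N$ is the number of nonzeros in the input and $\epsilon$ is the relative error.

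| Problem | Best earlier bound known to us | This paper |
|---|---|---|
| Max-Cut relaxation | $\tilde O(N\epsilon^{-7/2})$ [17] | $\tilde O(N\epsilon^{-3/2})$ |
| Packing SDP and its covering dual, with no dependence on width | $\tilde O(N\epsilon^{-5})$ [15] | $\tilde O(N\epsilon^{-5/2})$ |

The first bound holds with any positive semidefinite or bipartite cost matrix in place of the graph Laplacian. We also prove that the exponent $3/2$ (for general positive semidefinite costs) and the exponent $5/2$ are optimal among randomized algorithms that access the data through matrix-vector products and return an explicit matrix solution.

**Setup.** Let $A_1,\dots,A_m$ be nonzero positive semidefinite $d\times d$ matrices, and let $\mathcal S=\{X\succeq0:\operatorname{Tr}X=1\}$. Write $\mathcal A(X)=(\operatorname{Tr}(A_jX))_{j=1}^m$ and $\mathcal A^*(\theta)=\sum_j\theta_jA_j$. Given positive weights $p_j$ summing to one and a parameter $\kappa>0$, we wish to compute

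$$L_*\overset{\text{def}}{=}\max_{X\in\mathcal S}M(\mathcal A(X)),\qquad M(z)\overset{\text{def}}{=}\Big(\sum_jp_jz_j^{1-\kappa}\Big)^{1/(1-\kappa)}.\tag{1}$$

As usual, $M(z)=\prod_jz_j^{p_j}$ for $\kappa=1$ and $M(z)=\min_jz_j$ for $\kappa=\infty$. We assume nothing about the *width* $\max_j\|A_j\|/L_*$, where $\|\cdot\|$ is the operator norm.

The power mean $M$ is concave, nondecreasing and homogeneous of degree one. For finite $\kappa$ and $z>0$, its gradient $\nabla M(z)_j=p_j(M(z)/z_j)^\kappa$ therefore lies in the convex set

$$\Theta=\{\theta\ge0:\langle\theta,z\rangle\ge M(z)\text{ for all }z\ge0\}.$$

Every $\theta\in\Theta$ certifies the upper bound $L_*\le\|\mathcal A^*(\theta)\|$.

A *product* is one evaluation of $\mathcal A^*(\theta)v$ or of $\mathcal A(vv^T)$. It takes $O(N)$ time if the $A_j$, or factors $B_j$ with $A_j=B_j^TB_j$, have at most $N$ nonzeros in total. We take $N\ge m+d$ and count real arithmetic operations, powers and Gaussian samples at unit cost. The notation $\tilde O$ hides powers of logarithms of the dimensions, $1+\kappa$, $1/\epsilon$ and the inverse failure probability.

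**Algorithm.** Let $\kappa$ be finite. The matrix player makes an entropy-regularized greedy move, which has the form $e^H/\operatorname{Tr}e^H$. A routine $\mathrm{Sample}(H)$ returns a nearly unbiased estimate of this matrix with logarithmic rank (Lemma 5). The dual player responds greedily to the sum of the samples so far, extrapolated by a multiple of the latest one.

Given a maximal weight $\bar\alpha$ and an integer $K$, *look-ahead boosted mirror descent* (LBMD) performs step 1 and then repeats steps 2–4 for $t=1,2,\dots$

1. $H_0=0$, $\ \alpha_0=\bar\alpha$, $\ X_0=\mathrm{Sample}(H_0)$, $\ s_0=\alpha_0\mathcal A(X_0)$.
2. $\alpha_t=\min\{\bar\alpha,1/(4\hat\nu_t)\}$, where $\hat\nu_t\in[\nu_t,2\nu_t]$ is a Lanczos estimate of $\nu_t=\|\mathcal A^*(\nabla M(s_{t-1}))\|$.
3. $\bar s_t=s_{t-1}+16\alpha_t\mathcal A(X_{t-1})$, $\ \gamma_t=(M(s_{t-1})/M(\bar s_t))^\kappa$, $\ \theta_t=\gamma_t\nabla M(\bar s_t)$.
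4. $H_t=H_{t-1}+\alpha_t\mathcal A^*(\theta_t)$, $\ X_t=\mathrm{Sample}(H_t)$, $\ s_t=s_{t-1}+\alpha_t\mathcal A(X_t)$.

It stops after the first round $\tau$ with $\sum_{t=1}^\tau\alpha_t\ge K\bar\alpha$, and returns

$$\hat X=\frac{\sum_{t=0}^\tau\alpha_tX_t}{\sum_{t=0}^\tau\alpha_t\operatorname{Tr}X_t}\in\mathcal S\qquad\text{and}\qquad\hat\theta=\frac{\sum_{t=1}^\tau\alpha_t\theta_t}{\sum_{t=1}^\tau\alpha_t\gamma_t}\in\Theta.$$

The matrix $H_t$ is stored through its $m$ coefficients. Relative error $\epsilon$ takes $\tilde O((1+\kappa)/\epsilon)$ rounds, each with $\tilde O(\epsilon^{-1/2})$ products (see Theorem 1).

**Special cases.** The choice $\kappa=1/2$ handles the SDP with diagonal constraints,

$$\mathrm{SDP}(C)=\max_{\|z_i\|_2=1}\ \sum_{i,j=1}^nC_{ij}\langle z_i,z_j\rangle=\min\Big\{\sum_iy_i:\operatorname{diag}(y)\succeq C\Big\}.\tag{2}$$

When $C$ is a graph Laplacian, this is the Max-Cut relaxation of Goemans and Williamson [10]. For a general symmetric $C$ we measure the error against

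$$\Gamma(C)\overset{\text{def}}{=}\min\{\operatorname{Tr}D:D\text{ diagonal},\ -D\preceq C\preceq D\}.$$

Diagonal dominance gives $\Gamma(C)\le\sum_{ij}|C_{ij}|$, which is the error scale of [17]. We have $\Gamma(C)=\mathrm{SDP}(C)$ if $C\succeq0$. The same is true if $C$ is bipartite, as in Grothendieck's problem, because a diagonal sign matrix then conjugates $C$ to $-C$.

The choice $\kappa=1$ maximizes $\sum_jp_j\log\operatorname{Tr}(A_jX)$ over $\mathcal S$, which is maximum-likelihood estimation of a (real) quantum state. We obtain additive error $\epsilon$ in time $\tilde O(N\epsilon^{-3/2})$.

Finally, $\kappa\approx\epsilon^{-1}\log m$ solves the pair of *positive SDPs*

$$\min\{\operatorname{Tr}X:X\succeq0,\ \mathcal A(X)\ge\mathbf 1\}=\max\Big\{\sum_jy_j:y\ge0,\ \mathcal A^*(y)\preceq I\Big\}.\tag{3}$$

**Optimality.** The sparsity argument of [13, 25] bounds the number of atoms in a solution, but it does not say what each atom costs. On our hard instances, with $1/2\le\kappa\le1/\epsilon$, every $\epsilon$-optimal solution must spread its mass over $\Omega(\kappa/\epsilon)$ directions near the top of the spectrum of a Gaussian matrix. We show that each such direction costs $\Omega(\epsilon^{-1/2})$ products, even when many are sought at once. Multiplying the two bounds gives the cost of LBMD, up to logarithms (see Theorem 4).

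**Discussion.** Width enters the usual analysis because a single greedy move can be enormous in one coordinate of $\mathcal A(X)$. We compare each coordinate with its own previous value. If it has grown by at most a factor of four, the look-ahead in step 3 has already allowed for it. If it has grown by more, the matrix player has moved far in Hellinger distance, and the relative entropy of that move pays for the whole coordinate.

This comparison needs only constant-factor estimates. A sketch of logarithmic rank therefore suffices where $\epsilon$-accurate estimates would need rank $\epsilon^{-2}$.

The lower bounds concern products and explicit solutions. They are not running time lower bounds, and their cost matrices are not graph Laplacians. We do not treat mixed packing and covering SDPs, and we have not optimized constants or logarithms.

**Related work.** The method of [2] uses $\tilde O(\epsilon^{-5/2})$ products times a polynomial in the width. Arora and Kale [3] combined matrix multiplicative weights with Gaussian sketches to solve the Max-Cut relaxation in nearly linear time. Lee and Padmanabhan [17] reduced the dependence on accuracy to $\epsilon^{-7/2}$. Smaller sketches were analyzed, with width-dependent guarantees, in [4, 7].

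Solutions of rank $O(1/\epsilon)$ to (2) were known to exist for $C\succeq0$ [6]. The square-root reformulation of (2) that we use appears in [19], and it was combined with Frank-Wolfe in [21]. For $\kappa=1$, a method with $O(\epsilon^{-1}\log d)$ iterations of dense matrix functions is given in [18].

Width-independent solvers for (3) begin with Jain and Yao [14] and were improved in [1, 15, 20]. Our division of a run into phases is in the spirit of Young's analysis for linear programs [28]. Pairing an optimistic player with a player who moves second is an idea from [22, 27]. Diagonal scalings like the one in Lemma 8 were computed by a different method in [26].

The closest lower bound is that of Simchowitz, El Alaoui, and Recht [24] for finding several leading eigenvectors. Conditioning a rotation-invariant random matrix on adaptive queries follows [5]. Lemma 9 is a counting version of an inequality of Haagerup and de la Harpe [12].

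**Convergence results.** In the following statements $\epsilon,\zeta\in(0,1/2)$, and the algorithms succeed with probability at least $1-\zeta$. The Appendix contains all proofs.

**Theorem 1.** *Let $0<\kappa<\infty$, and let the $A_j$ be nonzero and positive semidefinite. Polylogarithmically many runs of LBMD produce $\hat X=VV^T\in\mathcal S$, a strictly positive $\hat\theta\in\Theta$, and a number $\lambda$ such that*

$$L_*\le\|\mathcal A^*(\hat\theta)\|\le\lambda\le(1+\epsilon)\,M(\mathcal A(\hat X)).\tag{4}$$

*The factor $V$ has $\tilde O((1+\kappa)/\epsilon)$ columns. The algorithm uses $\tilde O((1+\kappa)\epsilon^{-3/2})$ products and $\tilde O((m+d)(1+\kappa)\epsilon^{-3/2})$ further operations.*

**Corollary 2.** *For any symmetric $n\times n$ matrix $C$, one can find unit vectors $z_1,\dots,z_n$ of dimension $\tilde O(1/\epsilon)$ and a vector $y$ with $\operatorname{diag}(y)\succeq C$ such that*

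$$\sum_iy_i-\sum_{i,j}C_{ij}\langle z_i,z_j\rangle\le\epsilon\,\Gamma(C).$$

*This takes $\tilde O(\epsilon^{-3/2})$ multiplications of $C$ by a vector and $\tilde O(n\epsilon^{-3/2})$ further operations. If $C$ is positive semidefinite or bipartite, the gap is at most $\epsilon\,\mathrm{SDP}(C)$.*

**Corollary 3.** *For nonzero positive semidefinite $A_j$, one can find feasible points $X$ (in factored form) and $y$ of (3) with $\operatorname{Tr}X\le(1+\epsilon)\sum_jy_j$, using $\tilde O(\epsilon^{-5/2})$ products and $\tilde O(N\epsilon^{-5/2})$ time.*

In the other direction we have:

**Theorem 4.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, in suitable dimensions that are polynomial in $1/\epsilon$. Consider adaptive randomized algorithms that succeed with probability at least $2/3$ on every instance.*

*(a) For $1/2\le\kappa\le\infty$ and suitable weights $p$, writing down $X\in\mathcal S$ with $M(\mathcal A(X))\ge(1-\epsilon)L_*$ requires $c\min\{\kappa,1/\epsilon\}\,\epsilon^{-3/2}$ products in the worst case.*

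*(b) For $C\succeq0$, writing down unit vectors of value at least $(1-\epsilon)\mathrm{SDP}(C)$ in (2) requires $c\,\epsilon^{-3/2}$ multiplications of $C$ by a vector in the worst case.*

Up to logarithmic factors, the product counts are therefore optimal in Theorem 1 for $1/2\le\kappa\le1/\epsilon$, and in both corollaries.

## References

[1] Z. Allen-Zhu, Y. T. Lee, and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In *SODA*, 2016.

[2] S. Arora, E. Hazan, and S. Kale. Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. In *FOCS*, 2005.

[3] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[4] M. Baes, M. Bürgisser, and A. Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. *SIAM J. Optim.*, 2013.

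[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[6] J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010.

[7] Y. Carmon, J. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019.

[8] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 2003.

[9] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[10] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[11] F. Götze and A. Tikhomirov. Rate of convergence to the semi-circular law. *Probab. Theory Related Fields*, 2003.

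[12] U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.*, 1992.

[13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *ICML*, 2013.

[14] R. Jain and P. Yao. A parallel approximation algorithm for positive semidefinite programming. In *FOCS*, 2011.

[15] A. Jambulapati, J. Li, and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In *NeurIPS*, 2020.

[16] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

[17] Y. T. Lee and S. Padmanabhan. An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. In *COLT*, 2020.

[18] C.-M. Lin, H.-C. Cheng, and Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. *arXiv.org*, 2021.

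[19] Y. Nesterov. Barrier subgradient method. *Math. Program.*, 2011.

[20] R. Peng, K. Tangwongsan, and P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. *arXiv.org*, 2016.

[21] C. B. Pham, W. Griggs, and J. Saunderson. A scalable Frank-Wolfe-based algorithm for the Max-Cut SDP. In *ICML*, 2023.

[22] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NIPS*, 2013.

[23] S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.

[24] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[25] J. Steinhardt and J. Huggins. A greedy framework for first-order optimization. NIPS workshop paper, 2013.

[26] J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. In *SODA*, 2009.

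[27] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *NeurIPS*, 2018.

[28] N. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.

## Appendix: Convergence and Optimality Proofs

Inequalities between vectors are coordinatewise, and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The upper bounds use three standard facts.

- **(F1)** For $H\succeq0$ and $0<\eta\le1$, the Lanczos method yields a number in $[\|H\|,(1+\eta)\|H\|]$ with probability $1-\delta$, using $O(\eta^{-1/2}\log(d/\delta))$ multiplications by $H$ [16].
- **(F2)** For $b\ge1$, an explicit polynomial of degree $O(\sqrt b\log(1/\delta))$ approximates $e^{-x}$ within $\delta$ on $[0,b]$ [23].
- **(F3)** If $A\succeq0$ and $G$ has $b$ columns of independent $N(0,1/b)$ entries, then $\langle A,GG^T\rangle$ has mean $\operatorname{Tr}A$ and variance at most $2(\operatorname{Tr}A)^2$. By Bernstein's inequality, it lies in $[0.9,1.1]\operatorname{Tr}A$ except with probability $2e^{-\Omega(b)}$.

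We first construct the sampler. Dividing a sketch by its own trace would introduce too much bias, so we estimate the reciprocal of the trace with a randomized geometric series.

**Lemma 5.** *Let $\beta\ge1$, $0<\delta<1/2$, $0\preceq H\preceq\beta I$ and $\rho=e^H/\operatorname{Tr}e^H$. There is a procedure $\mathrm{Sample}(H)$ that uses $O(\sqrt\beta\log^3(md/\delta))$ multiplications by $H$. It has two stages, each of which succeeds with probability at least $1-\delta$.*

*A successful first stage determines a symmetric $E$ with $\|E\|_F=1$ and $\|E-\rho^{1/2}\|_F\le\delta$, where $E=I/\sqrt d$ if $H=0$. A successful second stage returns $X=VV^T$, where $V$ has $O(\log(m/\delta))$ columns. Conditionally on the first stage and on success of the second, every $A\in\{I,A_1,\dots,A_m\}$ satisfies*

$$\tfrac12\langle A,E^2\rangle\le\langle A,X\rangle\le2\langle A,E^2\rangle,\qquad\big|\mathbb E\langle A,X\rangle-\langle A,E^2\rangle\big|\le\delta\langle A,E^2\rangle.\tag{5}$$

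*Proof.* The first stage uses (F1) to find $\lambda\in[\|H\|,\|H\|+1]$. Let $f$ be a polynomial from (F2) that approximates $e^{-x/2}$ within $\delta/(4\sqrt d)$ on $[0,\beta+1]$. Put $F=f(\lambda I-H)$ and $E=F/\|F\|_F$. The matrix $F_0=e^{(H-\lambda I)/2}$ has $\|F_0\|_F\ge1/2$ and $F_0/\|F_0\|_F=\rho^{1/2}$. Hence $\|E-\rho^{1/2}\|_F\le2\|F-F_0\|_F/\|F_0\|_F\le\delta$.

The second stage draws independent matrices $G,G_0,\dots,G_b$ as in (F3), and sets

$$\xi_i=\|FG_i\|_F^2,\qquad r_0=0,\qquad r_i=\frac1{\xi_0}+\Big(1-\frac{\xi_i}{\xi_0}\Big)r_{i-1},\qquad X=r_b\,FGG^TF.$$

It succeeds if every $\xi_i$, and each of the $m+1$ numbers $\langle A,FGG^TF\rangle$, lies between $0.9$ and $1.1$ times its mean. In that case $|1-\xi_i/\xi_0|\le2/9$, and induction gives $|r_i\xi_0-1|\le2/7$ for $i\ge1$. So $\langle A,X\rangle$ lies between $\frac57\cdot\frac9{11}$ and $\frac97\cdot\frac{11}9$ times $\langle A,E^2\rangle$.

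Success is an intersection of events that each involve a single Gaussian matrix. The matrices therefore remain independent after conditioning on it. If $\delta'\le1/2$ is the failure probability, Cauchy–Schwarz and (F3) show that conditioning changes each of the means above by a factor $1\pm O(\sqrt{\delta'})$. Writing $\bar\xi$ for the conditional mean of $\xi_1$, the recursion gives

$$\mathbb E[r_b\mid\xi_0]=\frac{1-(1-\bar\xi/\xi_0)^b}{\bar\xi},\qquad|1-\bar\xi/\xi_0|\le\frac29.$$

Taking $b$ to be a large multiple of $\log(m/\delta)$ proves the second part of (5). □

We now fix the parameters. Let $\bar\kappa=1+\kappa$, and let $K$ be the least positive integer such that

$$K\ge10^4\,\bar\kappa\ell/\epsilon,\qquad\text{where }\ \ell=\log(4d(K+2)).$$

Set

$$\beta=\log d+2+\frac{4(K+2)}{\bar\kappa},\qquad T=K+\lceil3\bar\kappa\ell(44\beta+66\ell)\rceil+1,\qquad\delta=\frac1{100T}.$$

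Then $\ell=O(\log(d\bar\kappa/\epsilon))$, $\beta=O(\ell/\epsilon)$ and $T=O(\bar\kappa\ell^2/\epsilon)$. Every run is cut off after $T$ rounds, and the estimate in step 2 is computed with failure probability $\delta$. For now we assume that

$$\frac1{2\bar\kappa}\le\bar\alpha L_*\le\frac1{\bar\kappa}.\tag{6}$$

This assumption is removed in the proof of Theorem 1.

An *ideal run* is one in which each Lanczos estimate and each stage of Sample is drawn conditionally on its own success. In such a run $\operatorname{Tr}X_t\le2$ and $\sum_{t\ge0}\alpha_t\le(K+2)\bar\alpha$. Also $s_{0,j}\ge\bar\alpha\operatorname{Tr}(A_j)/(2d)$. Consequently

$$s_0\le s_t\le e^\ell s_0\qquad\text{and}\qquad M(s_t)\le2(K+2)\bar\alpha L_*\le\frac{2(K+2)}{\bar\kappa}.\tag{7}$$

Let $\Phi_t=\log\operatorname{Tr}e^{H_t}$. Let $\mathbb E_t$ denote expectation given everything before the second stage of $\mathrm{Sample}(H_t)$. The central lemma compares the growth of $\Phi_t$ with that of $M(s_t)$.

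**Lemma 6.** *In every round $t$ of an ideal run, $0\preceq H_t\preceq\beta I$. Moreover, there is a number $g_t\in[0,1/4]$, determined before the second stage of $\mathrm{Sample}(H_t)$, such that*

$$\Phi_t-\Phi_{t-1}\le g_t+9\delta,\tag{8}$$

$$M(s_t)-M(s_{t-1})\ge g_t/2,\qquad\mathbb E_t[M(s_t)-M(s_{t-1})]\ge g_t-\delta.\tag{9}$$

*Proof.* Since $\theta_{t,j}=p_j(M(s_{t-1})/\bar s_{t,j})^\kappa$ and $\bar s_t\ge s_{t-1}$, we have $0\le\theta_t\le\nabla M(s_{t-1})$. The choice of $\alpha_t$ then gives

$$0\preceq H_t-H_{t-1}\preceq\tfrac14I.\tag{10}$$

By induction, (7)–(9) hold for the earlier rounds. Therefore

$$\|H_t\|\le\Phi_{t-1}+\tfrac14\le\log d+2M(s_{t-1})+9\delta T+\tfrac14\le\beta,$$

and Lemma 5 applies in round $t$. Let $\rho_t$ and $E_t$ be the matrices in that lemma, and put $a_t=\mathcal A(E_t^2)$. Call an index $j$ *light* if $a_{t,j}\le4a_{t-1,j}$, and *heavy* otherwise. Define

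$$g_t=\alpha_t\sum_{j\text{ light}}\theta_{t,j}a_{t,j}.$$

By (10), $0\le g_t\le1/4$.

To prove (8), we use the identity

$$\Phi_t-\Phi_{t-1}=\langle H_t-H_{t-1},\rho_t\rangle-D(\rho_t\|\rho_{t-1}),\tag{11}$$

where $D(\rho\|\sigma)=\langle\rho,\log\rho-\log\sigma\rangle$. Expand in the eigenbases of $\rho$ and $\sigma$, and apply $x\log(x/y)\ge2x-2\sqrt{xy}$ to each pair of eigenvalues. This gives $D(\rho\|\sigma)\ge\|\rho^{1/2}-\sigma^{1/2}\|_F^2$, so

$$D(\rho_t\|\rho_{t-1})\ge\|E_t-E_{t-1}\|_F^2-8\delta.$$

The trace norm of $\rho_t-E_t^2$ is at most $2\delta$. Thus (10) and (11) yield

$$\Phi_t-\Phi_{t-1}\le\alpha_t\langle\theta_t,a_t\rangle-\|E_t-E_{t-1}\|_F^2+9\delta.\tag{12}$$

We have $\sqrt{a_{t,j}}=\|A_j^{1/2}E_t\|_F$, so every heavy index satisfies

$$a_{t,j}\le4\big(\sqrt{a_{t,j}}-\sqrt{a_{t-1,j}}\big)^2\le4\|A_j^{1/2}(E_t-E_{t-1})\|_F^2.$$

Summing and using (10) once more,

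$$\alpha_t\sum_{j\text{ heavy}}\theta_{t,j}a_{t,j}\le4\big\langle H_t-H_{t-1},(E_t-E_{t-1})^2\big\rangle\le\|E_t-E_{t-1}\|_F^2.$$

Together with (12), this proves (8).

To prove (9), put $\hat a_t=\mathcal A(X_t)$. For a light index, (5) gives

$$\hat a_{t,j}\le2a_{t,j}\le8a_{t-1,j}\le16\hat a_{t-1,j},$$

and hence $s_{t,j}\le\bar s_{t,j}$. The function $\phi(x)=\int_1^xy^{-\kappa}dy$ is increasing and concave, and $\phi(M(z))=\sum_jp_j\phi(z_j)$. It follows that

$$\begin{aligned}M(s_t)-M(s_{t-1})&\ge M(s_{t-1})^\kappa\,\big[\phi(M(s_t))-\phi(M(s_{t-1}))\big]\\&\ge M(s_{t-1})^\kappa\sum_{j\text{ light}}p_j\big[\phi(s_{t,j})-\phi(s_{t-1,j})\big]\\&\ge M(s_{t-1})^\kappa\sum_{j\text{ light}}p_j\,\bar s_{t,j}^{-\kappa}\,\alpha_t\hat a_{t,j}\ =\ \alpha_t\sum_{j\text{ light}}\theta_{t,j}\hat a_{t,j}.\end{aligned}$$

The light set, $\alpha_t$ and $\theta_t$ are fixed before $X_t$ is drawn. Both parts of (9) now follow from (5). □

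Next we show that small weights $\alpha_t$ and discounts $\gamma_t<1$ cost little.

**Proposition 7** (Length of a run)**.** *An ideal run stops at a round $\tau<T$, and $\sum_{t=1}^\tau(1-\gamma_t)\le67\bar\kappa\ell$.*

*Proof.* Write $w(z)_j=p_jz_j^{-\kappa}$, and put

$$\mu_t=M(s_{t-1})^\kappa,\qquad\sigma_t=\|\mathcal A^*(w(s_{t-1}))\|.$$

Then $\nu_t=\mu_t\sigma_t$ and $\theta_t=\mu_tw(\bar s_t)$. The sequence $\mu_t$ is nondecreasing and $\sigma_t$ is nonincreasing. By (7), each changes by a factor of at most $e^{\kappa\ell}$ over the run.

Group the rounds into *phases* according to the value of $\lfloor\log_2(\mu_t\sigma_1/(\mu_1\sigma_t))\rfloor$. The phases are intervals, and there are at most $3\bar\kappa\ell$ of them. Within a phase, $\sigma_t$ and $\nu_t$ vary by a factor of at most two. If $t$ is not the first round of its phase, then $\hat\nu_{t-1}\le4\hat\nu_t$, so $\alpha_t\le4\alpha_{t-1}$ and

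$$\bar s_t\le s_{t-1}+64(s_{t-1}-s_{t-2}).\tag{13}$$

For such $t$, monotonicity and concavity of $\log M$ give

$$1-\gamma_t\le\kappa\log\frac{M(\bar s_t)}{M(s_{t-1})}\le64\kappa\log\frac{M(s_{t-1})}{M(s_{t-2})}.$$

These terms sum to at most $64\kappa\ell$ by (7). The first round of each phase contributes at most one. This proves the bound on the discounts.

Call round $r$ *short* if $\alpha_r<\bar\alpha$. By the stopping rule, at most $K$ rounds are not short. Let $J$ be the set of short rounds in some phase, and let $t$ be its last element. For $r\in J$ we have $\alpha_r\ge1/(8\mu_r\sigma_r)$, and therefore

$$\alpha_r\theta_r\ge\frac{w(\bar s_r)}{16\sigma_t}.\tag{14}$$

Fix a coordinate $j$, and let $z=(1+1/\bar\kappa)s_{t-1,j}$. Suppose that $r\in J$ is not first in its phase and that $\bar s_{r,j}>z$. Then (13) implies

$$z-s_{r-1,j}<\tfrac{64}{65}\,(z-s_{r-2,j}).$$

As $i$ goes from $0$ to $t-1$, the gap $z-s_{i,j}$ is nonincreasing and shrinks by a factor of at most $1+\bar\kappa\le e^\ell$. So there are at most $65\ell$ such rounds, and at most $66\ell$ after including the first round of the phase. Every other $r\in J$ has $\bar s_{r,j}\le z$, which gives $w(\bar s_r)_j\ge w(s_{t-1})_j/e$.

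This holds for every $j$, so summing (14) yields

$$\sum_{r\in J}\alpha_r\theta_r\ge\frac{|J|-66\ell}{16e\,\sigma_t}\,w(s_{t-1}).$$

Applying $\mathcal A^*$ gives $\beta\ge\|H_t\|\ge(|J|-66\ell)/(16e)$. Hence $|J|\le44\beta+66\ell$. The total number of rounds is thus less than $T$, and the cutoff is never reached. □

*Proof of Theorem 1.* Consider an ideal run, and let $Y=\sum_{t=0}^\tau\alpha_tX_t$. Define

$$\Delta_1=L_*\operatorname{Tr}Y-M(s_\tau),\qquad\Delta_2=\|H_\tau\|-L_*\sum_{t=1}^\tau\alpha_t\gamma_t.$$

Both are nonnegative, because $\hat X\in\mathcal S$ and $\hat\theta\in\Theta$. The event $\{t\le\tau\}$ is determined before round $t$. Summing (8) and (9) therefore gives

$$\mathbb E\big[\|H_\tau\|-M(s_\tau)\big]\le\mathbb E\big[\Phi_\tau-M(s_\tau)\big]\le\log d+10\delta T\le\ell.$$

In the same way, (5) gives $\mathbb E\operatorname{Tr}Y\le2\bar\alpha+\mathbb E\sum_{t=1}^\tau\alpha_t$. By Proposition 7 and (6),

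$$\mathbb E[\Delta_1+\Delta_2]\le\ell+\bar\alpha L_*(2+67\bar\kappa\ell)\le70\ell.$$

Markov's inequality shows that $\Delta_1+\Delta_2\le280\ell$ with probability at least $3/4$.

On the other hand, $\operatorname{Tr}Y\ge K\bar\alpha/2$ and $\sum_t\alpha_t\gamma_t\ge(K-67\bar\kappa\ell)\bar\alpha\ge K\bar\alpha/2$. Moreover $L_*K\bar\alpha/2\ge2500\ell/\epsilon$. After dividing, we find that with probability at least $3/4$,

$$M(\mathcal A(\hat X))\ge(1-\epsilon/8)L_*\qquad\text{and}\qquad\|\mathcal A^*(\hat\theta)\|\le(1+\epsilon/8)L_*.\tag{15}$$

An actual run can be coupled to agree with an ideal run except with probability $3T\delta=0.03$. So (15) holds for an actual run with probability at least $0.7$.

It remains to remove assumption (6). Every $X\in\mathcal S$ satisfies $X\preceq I$. One preliminary sample $X'=\mathrm{Sample}(0)$ therefore gives

$$L_*/(2d)\le M(\mathcal A(X'))\le2L_*,$$

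and we can make its failure probability at most $\zeta/3$. This leaves $O(\log(2d))$ powers of two as candidates for $\bar\alpha$, one of which satisfies (6).

Make $O(\log(1/\zeta))$ runs for each candidate. Discard any run that reaches the cutoff, or in which some $r_b$ or some entry of $s_0$ is not positive. Every remaining run returns a point of $\mathcal S$ whose value is known exactly, together with a positive point of $\Theta$. Bound each $\|\mathcal A^*(\hat\theta)\|$ from above within a factor $1+\epsilon/8$ by (F1). Keep the best primal point, and the dual point with the smallest bound $\lambda$. Then (4) follows from (15), since $(1+\epsilon/8)^2/(1-\epsilon/8)\le1+\epsilon$.

Each run has at most $T$ rounds. Each round uses $\tilde O(\sqrt\beta)$ products and $\tilde O((m+d)\sqrt\beta)$ other operations, and adds $\tilde O(1)$ columns to $V$. □

To handle an indefinite cost matrix in (2), we need a constant-factor approximation of $\Gamma(C)$.

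**Lemma 8.** *For a symmetric $C\ne0$, one can find a positive diagonal $D$ with $-D\preceq C\preceq D$ and $\operatorname{Tr}D=O(\Gamma(C))$, with probability at least $1-\zeta$. This takes $\tilde O(1)$ multiplications by $C$ and $\tilde O(n)$ other operations.*

*Proof.* Let $k$ be the least even integer with $k\ge\log_2(2n)$. Start from $D=I$, and write

$$Q=D^{-1/2}CD^{-1/2},\qquad\pi_i=(Q^k)_{ii}/\operatorname{Tr}Q^k.$$

By (F3), a Gaussian sketch of $Q^{k/2}$ with logarithmically many columns gives estimates $\hat\pi_i\in[\pi_i/2,2\pi_i]$. Let $J=\{i:\hat\pi_i\ge4096\,D_{ii}/\operatorname{Tr}D\}$. If $\sum_{i\in J}\hat\pi_i\le1/128$, stop. Otherwise multiply $D_{ii}$ by $e^{1/k}$ for all $i\in J$, and repeat.

An update replaces $Q$ by $FQF$, where $F$ is diagonal with entries $e^{-1/(2k)}$ on $J$ and $1$ elsewhere. Hölder's inequality for Schatten norms, applied to $FQF=(F|Q|^{1/2})\operatorname{sgn}(Q)(|Q|^{1/2}F)$, gives $\operatorname{Tr}(FQF)^k\le\operatorname{Tr}(F|Q|F)^k$. The Lieb–Thirring inequality bounds the latter by

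$$\operatorname{Tr}(F^{2k}|Q|^k)=\Big(1-(1-e^{-1})\sum_{i\in J}\pi_i\Big)\operatorname{Tr}Q^k\le e^{-1/512}\operatorname{Tr}Q^k.$$

Since $\sum_{i\in J}D_{ii}\le\operatorname{Tr}D/2048$, the update increases $(\operatorname{Tr}D)^k$ by a factor of at most $e^{1/1024}$. So the potential $(\operatorname{Tr}D)^k\operatorname{Tr}Q^k$ falls by a constant factor. It starts at no more than $(2n\|C\|)^k\le(2n\Gamma(C))^k$, and it is always at least $(\|Q\|\operatorname{Tr}D)^k\ge\Gamma(C)^k$. There are thus $O(\log^2(2n))$ updates.

At termination, $\sum_{i\in J}\pi_i\le1/64$. Let $U=|Q|^{k/2}/(\operatorname{Tr}Q^k)^{1/2}$ and $U'=\operatorname{sgn}(Q)U$. Row $i$ of either matrix has squared norm $\pi_i$. By the power mean inequality,

$$\langle U',QU\rangle=\frac{\operatorname{Tr}|Q|^{k+1}}{\operatorname{Tr}Q^k}\ge\Big(\frac{\operatorname{Tr}Q^k}n\Big)^{1/k}\ge\frac{\|Q\|}2.$$

Set the rows in $J$ to zero in both matrices. Each matrix changes by at most $1/8$ in Frobenius norm, so the inner product remains at least $\|Q\|/4$. All rows of $D^{-1/2}U$ and $D^{-1/2}U'$ now have squared norm at most $8192/\operatorname{Tr}D$.

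If $D_*$ attains $\Gamma(C)$, polarization gives $2x^TCx'\le x^TD_*x+x'^TD_*x'$ for all $x,x'$. Applying this column by column yields $\|Q\|/4\le8192\,\Gamma(C)/\operatorname{Tr}D$. We return $D$ multiplied by a number in $[\|Q\|,2\|Q\|]$, obtained by applying (F1) to $Q^2$. □

*Proof of Corollary 2.* First suppose that $C=BB^T$, where $B$ has nonzero rows $b_i^T$. Apply Theorem 1 with accuracy $\eta$, $\kappa=1/2$, $p_i=1/n$ and $A_i=n^2b_ib_i^T$. Let $z_i$ be a unit vector in the direction of $V^Tb_i$, and let $Z$ have rows $z_i^T$. Since $\|V\|_F=1$,

$$\langle C,ZZ^T\rangle=\|B^TZ\|_F^2\ge\langle V,B^TZ\rangle^2=\Big(\sum_i\|V^Tb_i\|_2\Big)^2=M(\mathcal A(\hat X)).\tag{16}$$

Put $y_i=\lambda/(n^2\hat\theta_i)$. Then $\sum_ib_ib_i^T/y_i\preceq I$, which is equivalent to $C\preceq\operatorname{diag}(y)$. Testing $\hat\theta\in\Theta$ against the vector $(\hat\theta_i^{-2})_i$ gives $\sum_i1/\hat\theta_i\le n^2$. Hence $\sum_iy_i\le\lambda$, and the gap is at most $\eta\,\mathrm{SDP}(C)$.

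For a general $C\ne0$, take $D$ from Lemma 8. Truncating the Taylor series of $\sqrt{2+x}$ gives a polynomial $f$ of degree $O(\log(1/\eta))$ with $|f(x)^2-2-x|\le\eta$ on $[-1,1]$. The matrix $B=D^{1/2}f(D^{-1/2}CD^{-1/2})$ satisfies

$$C+(2-\eta)D\preceq BB^T\preceq C+(2+\eta)D.$$

In particular its rows are nonzero, and $\mathrm{SDP}(BB^T)\le4\operatorname{Tr}D$. Each product for this instance costs $O(\log(1/\eta))$ multiplications by $C$.

Solve the problem for $BB^T$ as above, and replace $y_i$ by $y_i-(2-\eta)D_{ii}$. The result is dual feasible for $C$, and the gap for $C$ is at most $6\eta\operatorname{Tr}D$. It suffices to take $\eta$ to be a small constant multiple of $\epsilon$. □

*Proof of Corollary 3.* Let $\eta=\epsilon/4$, $p_j=1/m$ and $\kappa=1+\eta^{-1}\log(2m)$. Then $\min_jz_j\le M(z)\le e^\eta\min_jz_j$. Apply Theorem 1 with accuracy $\eta$, and set

$$X=\hat X/\min_j\langle A_j,\hat X\rangle,\qquad y=\hat\theta/\lambda.$$

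Both points are feasible. Since $\sum_j\hat\theta_j\ge M(\mathbf 1)=1$, we get $\operatorname{Tr}X\le e^\eta(1+\eta)/\lambda\le(1+\epsilon)\sum_jy_j$. □

The proof of Theorem 4 rests on two lemmas and a proposition. From here on, $\epsilon$ is sufficiently small and $d=\lceil\epsilon^{-8}\rceil$. Implied constants are absolute, and "with high probability" means with probability tending to one as $\epsilon\to0$.

**Lemma 9.** *Let $S$ be a real nilpotent matrix with $\|S\|\le1$ and rank at most $q$, and let $0<\eta<1$. Then $(S+S^T)/2$ has at most $6q\sqrt\eta$ eigenvalues in $[1-\eta,1]$.*

*Proof.* The sum of the ranges of $S$ and $S^T$ is invariant under both matrices, and both vanish on its orthogonal complement. So we may assume that $S$ has order at most $2q$. Put $r=1-\sqrt\eta$ and $R=(I-rS)^{-1}$. All eigenvalues of $R$ equal one, and

$$R+R^T-I=R(I-r^2SS^T)R^T\succeq(1-r^2)RR^T.$$

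Also $(RR^T)^{-1}=(I-rS)^T(I-rS)\preceq(1+r^2)I-r(S+S^T)$. Taking traces, the eigenvalues $\lambda_i\le1$ of $(S+S^T)/2$ satisfy

$$2q\ge\sum_i\frac{1-r^2}{(1-r)^2+2r(1-\lambda_i)}.$$

Each eigenvalue $\lambda_i\ge1-\eta$ contributes at least $1/(3\sqrt\eta)$. □

By Carathéodory's theorem, there are $m=O(d^8)$ points $x_j$ on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with positive weights $p_j$, that reproduce the moments of the uniform distribution up to degree eight. Fix these points and weights. For $X\in\mathcal S$, define

$$\Psi_\kappa(X)=M\big((x_j^TXx_j)_{j=1}^m\big).$$

Power means are at most arithmetic means, so $\Psi_\kappa(X)\le1$. Write $\kappa'=\min\{\kappa,1/\epsilon\}$.

**Lemma 10.** *If $X\in\mathcal S$ and $\Psi_\kappa(X)\ge1-3\epsilon$, then $\|X\|_F^2=O(\epsilon/\kappa')$.*

*Proof.* Since $\Psi_\kappa$ is nonincreasing in $\kappa$, we may assume that $\kappa=\kappa'$. Put $X^\circ=X-I/d$ and $s=\|X^\circ\|_F$, and assume $s>0$, the other case being trivial. Draw $j$ according to $p$, and let $\xi=x_j^TX^\circ x_j=x_j^TXx_j-1$.

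For a standard Gaussian vector $g$, the variable $g^TX^\circ g$ has mean zero, second moment $2s^2$, and fourth moment $12s^4+48\operatorname{Tr}(X^\circ)^4\le60s^4$. Factoring out the length of $g$ gives

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\frac{2d}{d+2}s^2\ge s^2,\qquad\mathbb E\xi^4\le60s^4.$$

By Hölder's inequality, $\mathbb E|\xi|\ge s/\sqrt{60}$. The negative part $\xi_-$ therefore satisfies $\mathbb E\xi_-^2\ge(\mathbb E|\xi|/2)^2\ge s^2/240$.

The concave function $\phi(x)=\int_1^xy^{-\kappa}dy$ has $\phi''\le-\kappa$ on $(0,1]$, so $\phi(1+\xi)\le\xi-\kappa\xi_-^2/2$. Thus

$$-3\epsilon(1-3\epsilon)^{-1/\epsilon}\le\phi(1-3\epsilon)\le\phi(\Psi_\kappa(X))=\mathbb E\phi(1+\xi)\le-\frac{\kappa s^2}{480}.$$

Hence $s^2=O(\epsilon/\kappa)$. The claim follows from $\|X\|_F^2=s^2+1/d$. □

Let $W$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians. The variance is $1/d$ off the diagonal and $2/d$ on it.

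**Proposition 11** (Cost of many leading directions)**.** *Suppose that an algorithm makes $q\le\epsilon^{-5/2}$ adaptive queries $v\mapsto Wv$ and outputs $X\in\mathcal S$. With high probability, uniformly over algorithms,*

$$\langle W,X\rangle\ge2-15\epsilon\quad\Longrightarrow\quad q\ge\frac1{24\sqrt{20\epsilon}\,\|X\|_F^2}.$$

*Proof.* We may fix the algorithm's randomness and assume that its queries $v_1,\dots,v_q$ are orthonormal. Let $\Pi_i$ be the projection onto the orthogonal complement of $v_1,\dots,v_i$. Put $\xi_i=v_i^TWv_i$ and $h_i=\Pi_iWv_i$. Then

$$\Pi_{i-1}W\Pi_{i-1}=\xi_iv_iv_i^T+h_iv_i^T+v_ih_i^T+\Pi_iW\Pi_i.$$

The new information in the $i$th answer is exactly $(\xi_i,h_i)$. Rotation invariance and induction show that, given the first $i-1$ answers, the three objects $\xi_i$, $h_i$ and $\Pi_iW\Pi_i$ are independent. Their laws are $N(0,2/d)$, $N(0,\Pi_i/d)$, and that of $\Pi_iW'\Pi_i$ for a fresh copy $W'$ of $W$.

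Let $V$ and $F$ have columns $v_i$ and $h_i$. Summing the display gives

$$W=V\operatorname{diag}(\xi)V^T+FV^T+VF^T+\Pi_qW\Pi_q.\tag{17}$$

Since $v_k^Th_i=0$ for $k\le i$, the matrix $V^TF$ is strictly triangular. So $FV^T$ is nilpotent.

Let $U$ be an independent upper triangular $q\times q$ matrix with independent $N(0,1/d)$ entries on and above the diagonal. Each column of $G=F+VU$ has law $N(0,I/d)$ given the earlier answers and the earlier columns of $U$. Hence $G$ has independent $N(0,1/d)$ entries, and

$$\Pr\big(\|G\|\ge1+\sqrt{q/d}+u\big)\le e^{-du^2/2}$$

by [9]. Also $\mathbb E\|U\|_F^2\le q^2/d\le\epsilon^3$. Thus $\|F\|\le1+\epsilon$ with high probability.

With high probability we also have $\max_i|\xi_i|\le\epsilon$ and $\langle\Pi_qW\Pi_q,X\rangle\le\epsilon$. The latter holds because, given all the answers, this variable is a centered Gaussian of variance at most $2/d$.

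On these events, $S=FV^T/(1+\epsilon)$ satisfies the hypotheses of Lemma 9. If $\langle W,X\rangle\ge2-15\epsilon$, then (17) gives $\langle S,X\rangle\ge1-10\epsilon$. Let $P$ be the spectral projection of $(S+S^T)/2$ onto $[1-20\epsilon,1]$. By Markov's inequality, $\langle P,X\rangle\ge1/2$. Cauchy–Schwarz and Lemma 9 then give

$$\tfrac14\le\operatorname{rank}(P)\,\|X\|_F^2\le6q\sqrt{20\epsilon}\,\|X\|_F^2.\qquad\square$$

*Proof of Theorem 4.* Let $R=W+3I$ and $A_j=Rx_jx_j^TR$, where the points $x_j$ and weights $p_j$ are known to the algorithm. Each product can be simulated with at most two queries to $W$. We may assume that the resulting number $q$ of queries is at most $\epsilon^{-5/2}$, since otherwise there is nothing to prove.

We first bound $L_*$ from below. Let $P$ be the spectral projection of $W$ onto $[2-\epsilon,\infty)$, and let $r$ be its rank. The following three events hold with high probability.

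- $\|W\|\le2+\epsilon$. Indeed, $\Pr(\|W\|\ge2+u)\le2e^{-du^2/4}$ [9].
- $r=\Omega(\epsilon^{3/2}d)$. The spectral distribution function of $W$ is uniformly within $O(d^{-1/2})$ of the semicircle law, in probability [11].
- $x_j^TPx_j\ge(1-\epsilon)r$ for all $j$. Given $r$, the projection $P$ is uniformly distributed, so each inequality fails with probability at most $e^{-r\epsilon^2/4}$ [8].

On these events, the point $P/r$ shows that $L_*\ge(5-\epsilon)^2(1-\epsilon)$ for every $\kappa$. In particular,

$$(1-\epsilon)L_*\ge(1-3\epsilon)(5+\epsilon)^2.\tag{18}$$

For part (a), let $X$ be a successful output, and put $X'=RXR/\langle R^2,X\rangle\in\mathcal S$. Then

$$M(\mathcal A(X))=\langle R^2,X\rangle\,\Psi_\kappa(X').$$

The first factor is at most $(5+\epsilon)^2$ and the second is at most one. By (18), each is at least $1-3\epsilon$ times its upper bound. Since $R^2\preceq(5+\epsilon)R$, the first factor forces $\langle W,X\rangle\ge2-15\epsilon$. Since $R\succeq(1-\epsilon)I$, the second factor and Lemma 10 force $\|X\|_F^2=O(\|X'\|_F^2)=O(\epsilon/\kappa')$.

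The algorithm succeeds with probability at least $2/3$. So with positive probability, these conclusions and the implication in Proposition 11 hold together. Hence $q=\Omega(\kappa'\epsilon^{-3/2})$.

For part (b), take $\kappa=1/2$ and $C=BB^T$, where $B$ has rows $p_jx_j^TR$. A multiplication by $C$ costs two queries to $W$. The argument of (16) gives $\mathrm{SDP}(C)\ge L_*$. From a successful output $z_1,\dots,z_m$, form

$$Y=\sum_jp_jx_jz_j^T,\qquad X=YY^T/\|Y\|_F^2,$$

which requires no further queries. We have

$$\|Y\|_F^2=\sum_jp_j\langle Y^Tx_j,z_j\rangle\le\|Y\|_F\sum_jp_j\sqrt{x_j^TXx_j},$$

so $\|Y\|_F^2\le\Psi_{1/2}(X)$. The value of the output is therefore

$$\|RY\|_F^2=\langle R^2,X\rangle\|Y\|_F^2\le\langle R^2,X\rangle\,\Psi_{1/2}(X).$$

As in part (a), inequality (18) forces $\langle W,X\rangle\ge2-15\epsilon$ and $\|X\|_F^2=O(\epsilon)$. Proposition 11 then gives $q=\Omega(\epsilon^{-3/2})$. □
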